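# The Regret–Abstention Frontier of Online Contextual Learning with Limited Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner observes a stream of $T$ contexts. In each round it either predicts a binary label and receives no feedback, or abstains, pays no loss and sees the label. We determine how many abstentions are needed to keep the expected regret at most $r$ on every stream. For every class of finite Littlestone dimension $d$, every $0\le r\le T/200$, and every $T$ beyond an explicit threshold, the answer is, up to universal constants,

$$\min\Big\{d^{1/3}T^{2/3},\ \frac{dT^2}{r^2}\Big\}+\frac{\kappa T}{\kappa+r}.$$

Here $\kappa\le d$ is the smallest mistake budget with which the class can be learned, without noise, using a bounded number of abstentions. For finite classes the second term vanishes, and *exactly zero* regret costs the same order of abstentions as regret $d^{1/3}T^{2/3}$. If $d=\infty$, linearly many abstentions are needed. For least squares in $D$ dimensions, with finite-precision contexts and arbitrary labels, zero regret costs $\widetilde\Theta(\sqrt{DT})$ abstentions.

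**Keywords:** Online learning, Limited feedback, Abstention, Littlestone dimension

## 1. Introduction

A small device that answers a stream of prediction tasks can forward some of them to an accurate model in the cloud. A forwarded task is answered correctly, and the answer is the only training signal the device gets. Forwarding is expensive. How often must the device do it in order to match the best model it could have run locally?

Chowdhury, Gangrade, Cutkosky and Saligrama posed this question. They pointed to a Pareto frontier between regret and abstentions, and studied its zero-regret end for smooth convex losses. They assume i.i.d. losses and finitely many contexts with known probabilities, and they list the removal of these distributional assumptions as open. Their benchmark is the cheapest schedule that makes a particular regret bound non-positive. With one context and competitor loss $L^*$, it abstains on order $T/(L^*)^{1/3}$ rounds, so it becomes more expensive as the local model gets better.

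We determine the frontier itself for binary classification, with an arbitrary model class and arbitrary contexts and labels. The upper and lower bounds match for each class, without logarithmic factors, once the horizon is large enough. We also treat zero regret for the squared loss.

The closest earlier rates are those of Russo et al. (2024) for best-action queries. With $N$ actions and feedback only on $Q$ queried rounds, they obtain regret $O(\min\{T\sqrt{\log N/Q},\,T^2\log N/Q^2\})$, and show that the dependence on $T$ and $Q$ is optimal in their model. Constant regret therefore takes linearly many queries there. Our learner knows what each model predicts before it decides to abstain. For a finite class, this reduces the cost to $O(T^{2/3})$ even at zero regret, and replaces $\log N$ by the Littlestone dimension.

For noiseless labels, mistakes and abstentions were traded off by Li et al. (2011), Sayedi et al. (2010) and Zhang and Chaudhuri (2016). The last work also allows a known number of label errors, and our parameter $\kappa$ comes from its extended Littlestone dimension. Raman et al. (2024) use a one-sided analogue of $\kappa$ for apple tasting. Neu and Zhivotovskiy (2020) obtain regret $O(d\log T)$ with full feedback and a fixed abstention cost below $1/2$. Gangrade et al. (2021) have our feedback model, but compete with selective classifiers that never err. Montasser (2026) obtains sublinear excess error on i.i.d. contexts mixed with adversarial ones.

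Our algorithm treats negative regret as savings. It abstains in a way that either stops quickly or puts it ahead of every model. It then reinvests this lead, which grows geometrically with the number of abstentions, until the lead covers the regret of an ordinary online learner. Several ingredients are known: weighted copies of a noiseless learner (Auer and Long, 1999; Ben-David et al., 2009), randomly skipped updates (Alon et al., 2021), the mixability of abstention (Neu and Zhivotovskiy, 2020), and random label probes (Cesa-Bianchi et al., 2005). The reinvestment step is what lets us remove the additive regret of these methods for finite classes, and bring it down to order $\kappa$ in general.

## 2. Preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ contain at least two functions. A stream $(x_t,y_t)_{t\le T}$ is fixed in advance and is otherwise arbitrary. The learner knows $\mathcal H$ and $T$, and may randomize. In round $t$ it observes $x_t$ and outputs $0$, $1$ or $\bot$ (abstain). It sees $y_t$ only if it outputs $\bot$.

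Let $M$ count its wrong predictions, let $A$ count its abstentions, and put $L_t(h)=\sum_{s\le t}\mathbf 1\{h(x_s)\ne y_s\}$. Its regret is $\mathbb E[M]-\min_{h\in\mathcal H}L_T(h)$. The frontier is

$$A^*(T,r)=\inf\Big\{\sup_{\text{streams}}\mathbb E[A]\ :\ \text{the learner has regret at most } r \text{ on every stream}\Big\}.$$

All constants hidden by $O$, $\Omega$ and $\Theta$ are universal.

**Dimensions.** For $V\subseteq\mathcal H$, write $V_{x,y}=\{h\in V:h(x)=y\}$. Define *$(k,m)$-rich* sets recursively. The empty set is never rich. A nonempty set is $(k,m)$-rich if $k=0$ or $m=0$. For $k,m\ge1$, a set $V$ is $(k,m)$-rich if there are a context $x$ and a *default label* $b$ such that

$$V_{x,b}\text{ is }(k,m-1)\text{-rich}\quad\text{and}\quad V_{x,1-b}\text{ is }(k-1,m-1)\text{-rich}.$$

In words, an adversary can keep both labels possible for $m$ rounds, or until it has departed from the default $k$ times. This restates the extended mistake trees of Zhang and Chaudhuri (2016).

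The Littlestone dimension $d$ is the largest depth of a complete binary tree of contexts in which every path is realized by some $h\in\mathcal H$. By induction, such a tree of depth $m$ makes $\mathcal H$ $(k,m)$-rich for every $k$. Conversely, $(k,m)$-richness with $k\ge m$ yields such a tree.

Suppose $d<\infty$, so that $\mathcal H$ is not $(d+1,d+1)$-rich. Let $\kappa$ be the least $k\ge0$ for which $\mathcal H$ fails to be $(k+1,m+1)$-rich for some $m\ge 0$. Let $E$ be the least such $m$ when $k=\kappa$. Then

$$\kappa\le d\le E,\qquad d\ge1,\qquad \mathcal H\text{ is }(\kappa,m)\text{-rich for every }m.$$

When $\kappa=0$, $E$ is the combinatorial eluder dimension (Li et al., 2022). This case occurs exactly when $\mathcal H$ is finite, and then $\log_2|\mathcal H|\le E\le|\mathcal H|-1$ (Hanneke, 2024). For example, parities on $d$ bits have $\kappa=0$ and $E=d$. Indicators of at most $d$ points in an infinite domain have $\kappa=E=d$.

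**Forecasters.** Our learner simulates a full-feedback procedure. A *forecaster* is a deterministic rule that maps the past labeled examples and the current context to a distribution on $\{0,1,\bot\}$. Let $\ell_t$ and $q_t$ be the probabilities it gives to $1-y_t$ and to $\bot$. It is a *$(\rho,\alpha)$-forecaster for horizon $n$* if, on every sequence of length $t\le n$,

$$\sum_{s\le t}\ell_s\le \min_{h\in\mathcal H}L_t(h)+\rho,\qquad \sum_{s\le t}q_s\le\alpha .$$

Alon et al. (2021) proved that a class of Littlestone dimension $d$ has a full-feedback learner that never abstains and has expected regret at most $C_0\sqrt{dn}$ over $n$ rounds, for a universal $C_0\ge1$. Take its prediction probabilities, and extend any shorter sequence by examples labeled by its best competitor. This shows that

$$\text{there is a }(C_0\sqrt{dn},\,0)\text{-forecaster for horizon }n. \tag{1}$$

**Limited feedback.** Divide the stream into epochs of length $g$. In each epoch, choose one round independently and uniformly, called the *probe*, and abstain on it. On the other rounds, sample an action from a forecaster whose history consists of the probes of earlier epochs. We show in the appendix that a $(\rho,\alpha)$-forecaster for horizon $n\ge T/g$ gives

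$$A^*(T,g\rho)\le n+g\alpha. \tag{2}$$

Since the regret is multiplied by $g$, even an additive constant in $\rho$ matters. The task is to make $\rho$ as small as possible while keeping $\alpha=O(\sqrt{dn})$.

## 3. Algorithm and Result

Algorithm 1 maintains a finite list of weighted *experts* $(V,i,j)$, where $V$ is nonempty and is not $(i,j)$-rich. On context $x$, an expert *votes* $b$ if $V_{x,1-b}$ is not $(i-1,j-1)$-rich. It votes $0$ if both labels qualify, and is *undecided* if neither does.

An expert that did not vote for the observed label splits into a copy that ignores the example and a child that accepts it. Children of undecided experts are discounted at a rate $\delta_t$, which is set by a running *balance* $B_t$.

---

**Algorithm 1** $\mathrm{Bank}(k,m,\theta)$

**Parameters:** horizon $n\ge16$; $\theta\in(0,1/2]$; integers $k\ge0$, $m\ge1$ such that $\mathcal H$ is not $(k+1,m+1)$-rich.

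**Initialize:** $\eta=\ln(1/\theta)$, $\beta=\theta/n$, $B_1=1/n$, and one expert $(\mathcal H,k+1,m+1)$ of weight $1$.

**For** $t=1,2,\dots,n$:

1. Observe $x_t$. Let $a_0,a_1,u$ be the fractions of weight that vote $0$, vote $1$ and are undecided. Choose $b$ maximizing $a_b$.
2. Give probability $q_t=\min\{1,\,3(1-a_b)/\theta\}$ to $\bot$, and the rest to $b$.
3. Set $\delta_t=\min\{\frac12,\frac{\eta B_t}{4m}\}$, $c_t=\frac{\theta\delta_t}{6\eta}$ and $B_{t+1}=B_t+c_tq_t$.
4. Observe $y_t$. For each expert $(V,i,j)$ of weight $w$ that did not vote $y_t$, change its weight to $\theta w$. If $V_{x_t,y_t}\neq\emptyset$, also create a child:
   - $(V_{x_t,y_t},i-1,j-1)$ of weight $\beta(1-\theta)w$, if the expert voted $1-y_t$;
   - $(V_{x_t,y_t},i,j-1)$ of weight $(1-\delta_t)(1-\theta)w$, if it was undecided.

---

The following lemma shows that half the balance can be deducted from the regret, and that many abstentions force a large balance.

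**Lemma 1.** *Let $\rho(k,\theta)=k\big(1+\frac{1+\ln n}{\ln(1/\theta)}\big)$. For every sequence, every $t\le n$ and every $h\in\mathcal H$, Algorithm 1 satisfies*

$$\sum_{s\le t}\ell_s\le L_t(h)+\rho(k,\theta)+\frac1n-\frac{B_{t+1}}2,\qquad \sum_{s\le t}q_s\le\frac{12}{\theta}\big(\eta B_{t+1}+8m\ln n\big).$$

*The balance increases by at most $1/16$ per round.*

**Spending the balance.** Our forecaster runs the following stages in order, until the sequence ends. Each stage starts with an empty history and uses horizon $n$.

- *Stage 0 (only if $\kappa=0$).* Keep the set of models consistent with the examples so far. If they disagree on $x_t$, abstain. Otherwise give probability $1/n$ to $\bot$ and the rest to their common label. Stop after the first round in which this common label is wrong.
- *Stage 1.* Run $\mathrm{Bank}(\kappa,E,\theta_1)$ until half its balance is at least $\rho(d,1/2)+1/n$. Here $\theta_1=1/2$ if $\kappa=0$, and $\theta_1=n^{-1/4}$ otherwise.
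- *Stage 2.* Run $\mathrm{Bank}(d,d,1/2)$ until half its balance is at least $C_0\sqrt{dn}$.
- *Stage 3.* Run the forecaster in (1).

**Theorem 2.** *Let $0\le r\le T/200$.*

*(a) If $d<\infty$ and $T\ge64E^8$, then*

$$A^*(T,r)=\Theta\left(\min\Big\{d^{1/3}T^{2/3},\frac{dT^2}{r^2}\Big\}+\frac{\kappa T}{\kappa+r}\right).$$

*The last term is read as $0$ if $\kappa=0$, and $dT^2/r^2$ is read as $\infty$ if $r=0$.*

*(b) If $\kappa=0$, then for every $T\ge d$,*

$$\Omega\big(d^{1/3}T^{2/3}+\min\{E,T\}\big)\le A^*(T,0)\le O\big(d^{1/3}T^{2/3}+\sqrt{ET\ln(2T)}\big).$$

*(c) If $d=\infty$, then $A^*(T,r)=\Theta(T)$.*

The frontier in (a) has four pieces. For a finite class the first two disappear, and the third extends down to $r=0$.

| Regret budget $r$, up to constants | Order of abstentions |
|---|---|
| below $\kappa$ | $T$ |
| from $\kappa$ to $\kappa(T/d)^{1/3}$ | $\kappa T/r$ |
| from $\kappa(T/d)^{1/3}$ to $d^{1/3}T^{2/3}$ | $d^{1/3}T^{2/3}$ |
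| above $d^{1/3}T^{2/3}$ | $dT^2/r^2$ |

The lower bound in (b) shows that (a) needs, in general, a threshold on $T$ that is polynomial in $E$. We have not optimized its exponent.

**Remark 3.** *For a finite class, the learner can be strictly better than every model at the same order of cost. Add independent abstentions with probability $\varepsilon=(d/T)^{1/3}$ and ignore their labels. Then $\mathbb E[M]\le(1-\varepsilon)\min_hL_T(h)$ on every stream. At zero regret the horizon also need not be known: restarting with doubled horizons keeps the regret non-positive at all times.*

**Proof of Theorem 2.** We prove the upper bounds here and the lower bounds in the appendix.

*Regret of the forecaster.* Fix $h$. Stage 0 has no loss before its stopping round. If it stops, its total loss is $1-1/n$ and $h$ has erred at least once, so its regret is at most $-1/n$. For $\kappa=0$ we have $\rho(0,\theta_1)=0$. For $\kappa\ge1$ and $n\ge16$,

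$$\rho(\kappa,\theta_1)+\frac1n=\kappa\Big(5+\frac4{\ln n}\Big)+\frac1n\le7\kappa .$$

In both cases, Lemma 1 bounds the cumulative regret during Stage 1 by $7\kappa$ minus half the balance. When Stage 1 stops, the regret is at most $7\kappa-\rho(d,1/2)-1/n$.

By Lemma 1 again, the cumulative regret during Stage 2 is at most $7\kappa$ minus half the new balance. When Stage 2 stops, it is at most $7\kappa-C_0\sqrt{dn}$. Stage 3 adds at most $C_0\sqrt{dn}$. Hence the regret never exceeds $7\kappa$.

*Abstentions of the forecaster.* Stage 0 has at most $E$ rounds of disagreement, because $E+1$ such rounds would make $\mathcal H$ $(1,E+1)$-rich. It therefore contributes at most $E+1$ to $\sum_tq_t$. The balance never exceeds $O(d\ln n)$ in Stage 1 or $O(\sqrt{dn})$ in Stage 2. By Lemma 1 and $d\le E$, we have a $(7\kappa,\alpha)$-forecaster with

$$\alpha=\begin{cases}O(\sqrt{dn}+E\ln n),&\kappa=0,\\ O(\sqrt{dn}+En^{1/4}\ln^2n),&\kappa\ge1.\end{cases}\tag{3}$$

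*Part (a).* Put $G=(T/d)^{1/3}$. If $r<7\kappa$, always abstain, at cost $T\le8\kappa T/(\kappa+r)$. Otherwise take $g=\lfloor\min\{G,r/(7\kappa)\}\rfloor$, with $g=\lfloor G\rfloor$ when $\kappa=0$. Then

$$n=\lceil T/g\rceil\ge T^{2/3}\ge16E^5,$$

so (3) gives $\alpha=O(\sqrt{dn})$. Since $7\kappa g\le r$, inequality (2) yields

$$A^*(T,r)=O\Big(\frac Tg+\sqrt{dTg}\Big)=O\Big(d^{1/3}T^{2/3}+\frac{\kappa T}{\kappa+r}\Big).$$

It remains to show $A^*(T,r)=O(dT^2/r^2)$ for $r>0$. Let $g=\lfloor r^2/(2C_0^2dT)\rfloor\le T$. If $g=0$, always abstaining suffices. Otherwise apply (2) to (1) with $n=\lceil T/g\rceil\le2T/g$. The regret is at most $C_0\sqrt{2dTg}\le r$, and there are at most $n=O(dT^2/r^2)$ abstentions.

*Part (b).* If $E\ln(2T)>T$, always abstain. Otherwise use (2) and (3) with

$$g=\Big\lfloor\min\Big\{G,\sqrt{T/(E\ln(2T))}\Big\}\Big\rfloor,\qquad n=\max\{16,\lceil T/g\rceil\}.$$

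The regret is at most zero. The expected number of abstentions is $O(T/g+\sqrt{dTg}+gE\ln(2T))$, which is the claimed bound. The upper bound in (c) is trivial. □

**Squared loss.** Now let labels and predictions be real, let a prediction $\hat y_t$ cost $(\hat y_t-y_t)^2$, and let the competitors be all maps $x\mapsto\langle w,x\rangle$ with $w\in\mathbb R^D$. Abstention still costs nothing and is the only source of feedback. We model finite precision by taking contexts in $\mathbb Z^D\setminus\{0\}$ with Euclidean norm at most $X$, where $X\ge1$. The case of $K$ contexts, each with its own scalar parameter, corresponds to the standard basis of $\mathbb R^K$.

**Theorem 4.** *For the squared loss, there is a learner with regret at most zero on every stream and*

$$\mathbb E[A]\le D+\sqrt{DT\log_2(1+TX^2)}.$$

*It needs no bound on the labels or the competitors, and does not know $T$ or $X$. Every learner with regret at most zero on all streams has $\sup_{\text{streams}}\mathbb E[A]\ge\sqrt{DT}-D$.*

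**Conclusion.** For long horizons, the two integers $d$ and $\kappa$ determine the frontier of every binary class up to constants. Our guarantees hold in expectation for streams fixed in advance, and Algorithm 1 need not be computationally efficient. We leave open the frontier at horizons below the threshold in Theorem 2(a), and its analogue for general smooth convex losses.

## References

Noga Alon, Omri Ben-Eliezer, Yuval Dagan, Shay Moran, Moni Naor, and Eylon Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *Symposium on Theory of Computing*, 2021.

Peter Auer and Philip M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36(3):147–181, 1999.

Shai Ben-David, Dávid Pál, and Shai Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

Nicolò Cesa-Bianchi, Gábor Lugosi, and Gilles Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6):2152–2162, 2005.

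Sayak Ray Chowdhury, Aditya Gangrade, Ashok Cutkosky, and Venkatesh Saligrama. Online contextual learning with limited feedback.

Michael B. Cohen, Cameron Musco, and Jakub Pachocki. Online row sampling. In *APPROX/RANDOM*, 2016.

Aditya Gangrade, Anil Kag, Ashok Cutkosky, and Venkatesh Saligrama. Online selective classification with limited feedback. In *Advances in Neural Information Processing Systems*, 2021.

Steve Hanneke. The star number and eluder dimension: Elementary observations about the dimensions of disagreement. In *Conference on Learning Theory*, 2024.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Gene Li, Pritish Kamath, Dylan J. Foster, and Nathan Srebro. Understanding the eluder dimension. In *Advances in Neural Information Processing Systems*, 2022.

Lihong Li, Michael L. Littman, Thomas J. Walsh, and Alexander L. Strehl. Knows what it knows: a framework for self-aware learning. *Machine Learning*, 82(3):399–443, 2011.

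Omar Montasser. Agnostic online learning with reliable abstention. *arXiv:2611.37947*, 2026.

Gergely Neu and Nikita Zhivotovskiy. Fast rates for online prediction with abstention. In *Conference on Learning Theory*, 2020.

Vinod Raman, Unique Subedi, Ananth Raman, and Ambuj Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In *Conference on Learning Theory*, 2024.

Matteo Russo, Andrea Celli, Riccardo Colini-Baldeschi, Federico Fusco, Daniel Haimovich, Dima Karamshuk, Stefano Leonardi, and Niek Tax. Online learning with sublinear best-action queries. In *Advances in Neural Information Processing Systems*, 2024.

Amin Sayedi, Morteza Zadimoghaddam, and Avrim Blum. Trading off mistakes and don't-know predictions. In *Advances in Neural Information Processing Systems*, 2010.

Chicheng Zhang and Kamalika Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *Conference on Learning Theory*, 2016.

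## Appendix

### Proof of Equation (2)

Fix $h$. For the analysis, extend the stream to length $ng$ by examples labeled by $h$. This leaves the loss of $h$ unchanged and cannot decrease $M$ or $A$.

Let $\tau_i$ be the probe of epoch $i$. For a round $t$ of that epoch, let $\ell(t)$ and $q(t)$ be the forecaster's error and abstention probabilities on $(x_t,y_t)$, given the first $i-1$ probes. These numbers do not depend on $\tau_i$, which is uniform on the epoch. Therefore

$$\mathbb E[M]\le\mathbb E\sum_t\ell(t)=g\,\mathbb E\sum_i\ell(\tau_i)\le g\rho+g\,\mathbb E\sum_i\mathbf 1\{h(x_{\tau_i})\ne y_{\tau_i}\}=g\rho+L_T(h).$$

The second inequality is the forecaster's guarantee on the sequence of probes. In the same way,

$$\mathbb E[A]\le n+\mathbb E\sum_tq(t)=n+g\,\mathbb E\sum_iq(\tau_i)\le n+g\alpha. \qquad\square$$

### Proof of Lemma 1

*Lines of descent.* We first check that every expert $(V,i,j)$ has $V$ nonempty and not $(i,j)$-rich. This holds initially. For the child of a wrong voter, it follows from the definition of a vote. If the parent is undecided, then $V_{x_t,1-y_t}$ is $(i-1,j-1)$-rich. Its child $V_{x_t,y_t}$ cannot be $(i,j-1)$-rich, since that would make $V$ $(i,j)$-rich.

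It follows that $i,j\ge1$ for every expert. So each line of descent contains at most $m$ births, and at most $k$ of them follow wrong votes.

*Lower bound on the weight.* Let $W_{t+1}$ be the total weight after round $t$. Define the *undiscounted* weight of an expert by dividing its weight by all the factors $\beta$ and $1-\delta_s$ applied at births in its line of descent. Since $\delta_s$ is nondecreasing in $s$, the product of these factors is at least $\beta^k(1-\delta_t)^m$.

Consider the total undiscounted weight of the experts whose set contains $h$. If $h(x_s)=y_s$, then each such expert either is unchanged or splits its undiscounted weight in proportions $\theta$ and $1-\theta$ between two experts containing $h$. The total is then preserved. If $h(x_s)\ne y_s$, it is multiplied by at least $\theta$. Hence

$$W_{t+1}\ge\theta^{L_t(h)}\beta^k(1-\delta_t)^m. \tag{4}$$

*Upper bound on the weight.* Using the fractions of round $t$, define

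$$\Gamma_t=a_{y_t}+\theta a_{1-y_t}+(1-\delta_t/2)u,\qquad \gamma_t=-\frac{\ln\Gamma_t}{\eta}.$$

An undecided expert and its child keep at most a fraction $1-\delta_t(1-\theta)\le1-\delta_t/2$ of its weight. A wrong voter and its child keep at most a fraction $\theta+\beta=\theta(1+1/n)$. Thus $W_{t+1}\le(1+1/n)\Gamma_tW_t$. When $k=0$, wrong voters have no children, and the factor $1+1/n$ is absent. In both cases, $W_{t+1}\le e^k\prod_{s\le t}\Gamma_s$ for $t\le n$.

Combine this with (4), and use $-\ln(1-\delta_t)\le2\delta_t\le\eta B_t/(2m)$. We get

$$\sum_{s\le t}\gamma_s\le L_t(h)+\rho(k,\theta)+\frac{B_t}2. \tag{5}$$

*One round.* Since $\eta\ge\ln2>2/3$ and $\theta,\delta_t\le1/2$, we have $c_t\le1/16$. This proves the last assertion of the lemma. We claim that

$$\ell_t+c_tq_t\le\gamma_t. \tag{6}$$

Whatever the label,

$$1-\Gamma_t=(1-\theta)a_{1-y_t}+\frac{\delta_t}2u\ge\frac{\delta_t}2(1-a_{y_t})\ge\frac{\delta_t}2(1-a_b)\ge\frac{\theta\delta_tq_t}6 .$$

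Hence $\gamma_t\ge c_tq_t$, which proves (6) if $\ell_t=0$.

If $\ell_t>0$, then $y_t\ne b$, $q_t=3(1-a_b)/\theta$ and $\ell_t=1-q_t$. In this case $\Gamma_t\le\theta+(1-a_b)=\theta(1+q_t/3)$, so

$$\gamma_t\ge1-\frac{q_t}{3\eta}\ge1-\frac{q_t}2\ge\ell_t+c_tq_t .$$

This proves (6). Sum it over rounds and apply (5). Since $\sum_{s\le t}c_sq_s=B_{t+1}-1/n$ and $B_t\le B_{t+1}$, the first inequality of the lemma follows.

*Abstentions.* The definition of $c_s$ gives

$$\frac1{c_s}\le\frac{12}\theta\Big(\eta+\frac{2m}{B_s}\Big),\qquad 0\le B_{s+1}-B_s\le c_s\le B_s .$$

Using $z\le2\ln(1+z)$ for $z\in[0,1]$, we obtain

$$q_s=\frac{B_{s+1}-B_s}{c_s}\le\frac{12}\theta\Big(\eta(B_{s+1}-B_s)+4m\ln\frac{B_{s+1}}{B_s}\Big).$$

The right side telescopes. Since $B_1=1/n$ and $B_{t+1}\le1/n+n/16\le n$, the second inequality follows. □

### Proof of the lower bounds in Theorem 2

Fix a learner with regret at most $r$ and $\mathbb E[A]\le Q\le T$ on every stream. Both guarantees also hold on average over a random stream drawn independently of the learner.

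*The cost of noisy labels.* Put $d'=\min\{d,T\}$ and $g=\lfloor T/d'\rfloor$, so that $gd'\ge T/2$. Take a Littlestone tree of depth $d'$, a uniformly random path $\xi\in\{0,1\}^{d'}$, and a model $h_\xi$ realizing it. Block $i$ repeats the context at node $\xi_{<i}$ for $g$ rounds. Its labels independently equal $\xi_i$ with probability $1/2+\Delta$, where

$$\Delta=\frac18\sqrt{\frac{d'}{\max\{Q,d'\}}}.$$

Any remaining rounds are labeled by $h_\xi$, and contribute nonnegative regret against it.

In a round of block $i$, the expected excess loss over $h_\xi$ is $0$ for predicting $\xi_i$, $2\Delta$ for predicting $1-\xi_i$, and $-(1/2-\Delta)$ for abstaining. Let $Z_t$ be the prediction, with $Z_t=0$ on an abstention. The expected excess loss in round $t$ is then at least

$$2\Delta\,\mathbb P(Z_t\ne\xi_i)-\mathbb P(\text{abstain in round }t).$$

Let $Q_i$ be the expected number of abstentions in block $i$. Let $P_0$ and $P_1$ be the laws of the learner's observations and actions through block $i$, given $\xi_i=0$ and $\xi_i=1$. Up to that time, the only observations whose conditional law depends on $\xi_i$ are the labels revealed in block $i$. Each has divergence $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$, and their expected number under $P_0$ is at most $2Q_i$. By the chain rule, $\mathrm{KL}(P_0\|P_1)\le32\Delta^2Q_i$.

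The Bretagnolle–Huber inequality states that $P_0(F)+P_1(F^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). It gives $\mathbb P(Z_t\ne\xi_i)\ge\frac14e^{-32\Delta^2Q_i}$. Summing over rounds and applying Jensen's inequality,

$$r+Q\ge\frac{\Delta T}4e^{-32\Delta^2Q/d'}\ge\frac T{53}\sqrt{\frac{d'}{\max\{Q,d'\}}}.$$

If $Q\le d'$, then $r\le T/200$ implies $Q\ge T/73$. This proves (c), where $d'=T$. If $Q>d'$, then $d'=d$, and either $Q^{3/2}$ or $r\sqrt Q$ is at least $T\sqrt d/106$. So whenever $d\le T$,

$$Q=\Omega\Big(\min\Big\{d^{1/3}T^{2/3},\frac{dT^2}{r^2}\Big\}\Big). \tag{7}$$

*The cost of rare departures.* Assume the conditions of (a), with $\kappa\ge1$. Put $g=\lfloor8r/\kappa\rfloor+1$ and $n=\lfloor T/g\rfloor$. Since $\kappa g\le8r+\kappa\le T$, we have $n\ge\kappa$. Hence $\pi=\kappa/(2n)\le1/2$.

We build $n$ blocks of length $g$ by following the recursion that makes $\mathcal H$ $(\kappa,n)$-rich. A block is *active* if fewer than $\kappa$ departures from the default have preceded it. An active block repeats the context given by the recursion, with one common label. That label departs from the default with probability $\pi$, independently of the past. The set of consistent models stays nonempty, and one of its members labels all rounds after the last active block. The best model therefore has zero loss, so $\mathbb E[M]\le r$.

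The expected number of departures is at most $\kappa/2$. By Markov's inequality, each block is active with probability at least $1/2$. The expected number of active blocks with no abstention is thus at least $n/2-Q$.

Condition on the learner's random seed and on the stream before an active block. Whether the learner abstains at all in this block is then determined. If it does not, its predictions there are determined too, and each is wrong with probability at least $\pi$. Consequently,

$$r\ge\pi g\,(n/2-Q).$$

If $Q\le n/4$, this gives $r\ge\kappa g/8>r$, a contradiction. Hence

$$Q>\frac n4\ge\frac T{8g}\ge\frac{\kappa T}{64(\kappa+r)}.$$

Together with (7), this proves the lower bound in (a).

*The cost of exactness.* Let $\kappa=0$ and $r=0$. The class is $(1,E)$-rich. Follow its default labels for $\min\{E,T\}$ rounds. In each of these rounds, both labels extend the past to a stream on which some model has zero loss. If the learner predicted with positive probability, it would have positive regret on one of these two streams. Thus $Q\ge\min\{E,T\}$. With (7), this proves the lower bound in (b). □

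### Proof of Theorem 4

*The learner.* In round $t$, abstain with probability $p_t$, and store the revealed example with weight $1/p_t$. Let $S_t=\sum x_sx_s^\top/p_s$, where the sum is over examples stored before round $t$. Let $w_t$ minimize their weighted squared loss, and let $F_t$ be the minimum value.

If $x_t\notin\operatorname{range}(S_t)$, set $p_t=1$. Otherwise set $v_t=x_t^\top S_t^+x_t>0$, where $S_t^+$ is the pseudoinverse, and $p_t=\min\{1,\sqrt{v_t}\}$. When not abstaining, predict $\langle w_t,x_t\rangle$.

*Regret.* Suppose $p_t<1$, and put $e_t=y_t-\langle w_t,x_t\rangle$. The weighted loss of $w$ on the stored examples is $F_t+(w-w_t)^\top S_t(w-w_t)$. Storing the new example therefore increases the minimum by

$$\min_{z\in\mathbb R}\Big\{\frac{z^2}{v_t}+\frac{(e_t-z)^2}{p_t}\Big\}=\frac{e_t^2}{p_t+v_t},$$

which is the usual recursive least squares identity. Since $v_t=p_t^2$, the conditional expected increase is

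$$\frac{e_t^2}{1+p_t}\ge(1-p_t)e_t^2 .$$

The right side is the learner's conditional expected loss. If $p_t=1$, the learner has no loss and the minimum does not decrease. So its total expected loss is at most $\mathbb E[F_{T+1}]$. The weights are unbiased, which gives $\mathbb E[F_{T+1}]\le\sum_t(\langle w,x_t\rangle-y_t)^2$ for every $w$.

*Abstentions.* We use a determinant potential, as in online row sampling (Cohen et al., 2016). Let $\Pi_t$ be the product of the nonzero eigenvalues of $S_t$, with $\Pi_1=1$.

At most $D$ rounds increase the rank. Each multiplies $\Pi_t$ by the squared distance from $x_t$ to $\operatorname{range}(S_t)$. The product of these factors is the Gram determinant of linearly independent integer vectors, so it is at least $1$.

In any other round, an abstention multiplies $\Pi_t$ by $1+v_t/p_t\ge1+p_t$. The conditional expected increase of $\log_2\Pi_t$ is then at least $p_t\log_2(1+p_t)\ge p_t^2$. Summing over these other rounds,

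$$\mathbb E\sum p_t^2\le\mathbb E\log_2\Pi_{T+1}\le D\,\mathbb E\log_2(1+\operatorname{tr}S_{T+1})\le D\log_2(1+TX^2).$$

The last step uses Jensen's inequality and $\mathbb E\operatorname{tr}S_{T+1}=\sum_t\|x_t\|^2$. The Cauchy–Schwarz inequality now gives the bound on $\mathbb E[A]$.

*Lower bound.* Present the $i$-th standard basis vector $n_i\ge\lfloor T/D\rfloor$ times, with $\sum_in_i=T$. Its labels are $\mu_i$ plus independent standard Gaussian noise, where the $\mu_i$ are also independent standard Gaussians. The competitor $w=\mu$ has expected loss $T$.

After $j$ labels of context $i$ have been seen, any prediction on that context has conditional expected loss at least $1+1/(1+j)$. Let $N_i$ be the final number of abstentions on context $i$, and put $Q=\sum_i\mathbb E[N_i]$. Non-positive regret implies

$$\mathbb E\sum_i(n_i-N_i)\Big(1+\frac1{1+N_i}\Big)\le T .$$

Rearranging, and then using $n_i+1\ge T/D$ and Jensen's inequality,

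$$Q+D\ge\sum_i\mathbb E\,\frac{n_i+1}{1+N_i}\ge\frac TD\cdot\frac{D^2}{Q+D}.$$

Hence $Q\ge\sqrt{DT}-D$. □
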